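\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Certification of Real Inequalities without Subtraction\\[3pt]
\large Maxplus Templates and P\'olya Multipliers}
\author{Claude}
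\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Writing a polynomial $f$ as a quotient of two polynomials with nonnegative coefficients certifies that it is positive on the open orthant. We determine the least degree of such a certificate, up to a factor depending only on the number of monomials of $f$. In each variable $y_i$, it is the supremum of $|y_i\partial_if/f|$ over the orthant. An analogue holds for exponential polynomials with real exponents, with Laplace transforms of compactly supported densities as numerator and denominator. We derive two consequences in fixed dimension and degree. An ideal with no zero in a sector of aperture $\eta$ around the orthant contains a nonzero polynomial with nonnegative coefficients of degree $O(1/\eta)$. With an optimized multiplier, the degree in P\'olya's theorem drops from order $1/\eps$ to order $1/\sqrt\eps$, where $\eps$ is the relative margin of positivity. Both orders are sharp; the constants are not explicit. The proof shows that every Lipschitz function on $\R^n$ definable in an o-minimal structure is a difference of two Lipschitz convex functions, and then turns this maxplus representation of $\log f$ into an exact multiplier.
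\end{abstract}

\section{Introduction}

\subsection{Certificates without Subtraction}

Let $\cP$ be the set of nonzero polynomials in $y=(y_1,\dots,y_n)$ with nonnegative coefficients. One of the simplest proofs that a polynomial $f$ is positive on $\R^n_{>0}$ is an identity
\begin{equation}\label{eq:cert}
qf=p,\qquad p,q\in\cP .
\end{equation}
Checking it takes one multiplication and an inspection of signs. Finding it in a given degree is a linear program. After a change of variables, it applies to boxes, where it extends the test of Bernstein coefficients.

The inequalities met in computer assisted proofs tend to hold with a very small margin. Allamigeon, Gaubert, Magron and Werner~\cite{AGMW} stress this difficulty for the Flyspeck project, and address it by combining maxplus templates with sums of squares. For certificates of the form~\eqref{eq:cert}, the price of a small margin depends on the choice of the multiplier $q$. The following classical example will serve throughout.

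\begin{example}\label{ex:run}
For an integer $k\ge2$, let $f_k:=1-2\cos(\pi/k)\,y+y^2$. Inspection of the middle coefficient shows that $(1+y)^Nf_k\in\cP$ requires $N$ to be at least of order $k^2$. A better multiplier has degree $k-2$:
\[
f_k(y)\sum_{j=1}^{k-1}\frac{\sin(j\pi/k)}{\sin(\pi/k)}\,y^{j-1}=1+y^k .
\]
\end{example}

In one variable, a general polynomial is treated by factoring it into linear and quadratic terms. No such reduction exists in several variables, where $f$ may be small along a curved or singular set.

\subsection{The Degree Problem}

Write $\deg_i$ for the degree in $y_i$. If $f>0$ on $\R^n_{>0}$, its relative condition number in the variable $y_i$ is
\[
\kappa_i(f):=\sup_{y\in\R^n_{>0}}\Bigl|\frac{y_i\,\partial_if(y)}{f(y)}\Bigr|\in[0,\infty].
\]
For $p\in\cP$, the ratio $y_i\partial_ip/p$ is an average of exponents, so it lies in $[0,\deg_ip]$. Hence~\eqref{eq:cert} forces
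\begin{equation}\label{eq:lower}
\kappa_i(f)\le\max(\deg_ip,\deg_iq)=\deg_ip .
\end{equation}
This obstruction involves one axis-parallel line at a time, whereas a multiplier has to work on all lines at once. We ask whether it is the only obstruction.

The question also makes sense for transcendental functions. An \emph{exponential polynomial of order at most $s$} is a function
\begin{equation}\label{eq:exppoly}
f(x)=\sum_jP_j(x)\,e^{\beta_j\cdot x},\qquad \beta_j\in\R^n,\quad 0\ne P_j\in\R[x],\quad \sum_j(1+\deg P_j)\le s ,
\end{equation}
with distinct $\beta_j$. The substitution $y_i=e^{x_i}$ turns a polynomial with $s$ monomials into such a function. When the exponents are irrational, finite multipliers no longer suffice, as Delzell observed~\cite{Del}.

\begin{example}\label{ex:irr}
The function $f=(y-1)^2+y^{\sqrt2}$ is positive for $y>0$, and $yf'/f$ is bounded. Suppose that $qf=p$, where $p,q$ are nonzero finite sums of real powers of $y$ with positive coefficients. Grade the exponents by a $\mathbb Q$-linear map sending $1$ to $0$ and $\sqrt2$ to $1$. The parts of lowest grade satisfy $q_0\,(y-1)^2=p_0$, which is impossible at $y=1$.
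\end{example}

We therefore allow continuous sums. By a \emph{weight} we mean a nonzero, nonnegative, continuous function $\nu$ with compact support. Its Laplace transform is $\hat\nu(z):=\int e^{w\cdot z}\nu(w)\,dw$. The analogue of~\eqref{eq:cert} is an identity $\hat\nu f=\hat\mu$ between weights. It is equivalent to the following identity of distributions:
\begin{equation}\label{eq:conv}
\mu=\sum_jP_j(-\partial)\,\nu(\cdot-\beta_j).
\end{equation}

\subsection{Positive Multipliers in the Literature}

In one variable, the existence of multipliers goes back to Poincar\'e~\cite{Poi}, and Curtiss~\cite{Cur} bounded their degree in terms of the arguments of the roots. Diamond and Ess\'en~\cite{DE} studied the corresponding problem for convolutions on the line.

In several variables, P\'olya~\cite{Pol} proved that a power of $y_1+\dots+y_n$ is a multiplier for every form which is positive on the closed simplex. Powers and Reznick~\cite{PR} bounded the exponent by a multiple of $1/\eps$, where $\eps$ is the relative margin. The same order holds for Bernstein expansions on a box~\cite{dKL}, and Example~\ref{ex:run} shows that it cannot be improved for these fixed multipliers. Handelman~\cite{Han} characterized the polynomials admitting~\eqref{eq:cert} by the positivity of their restrictions to the faces of the Newton polytope. Baldi, Sinn, Telek and Weigert~\cite{BSTW} recently gave toric versions of P\'olya's theorem, with multipliers adapted to the support.

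Einsiedler and Tuncel~\cite{ET} characterized the ideals which meet $\cP$. This question is related to the \emph{coamoeba} of a variety, that is, the set of arguments of its points, whose closure was described by Nisse and Sottile~\cite{NS}. Purbhoo~\cite{Pur} proved an effective Nullstellensatz for amoebas. For coamoebas, Theobald and de Wolff~\cite{TdW} gave certificates based on sums of squares.

Optimal worst-case degrees have recently been announced for sums of squares certificates~\cite{BGH}; on a box, the order is $\eps^{-1/4}$. Those certificates require semidefinite programming. For the linear certificates~\eqref{eq:cert} in several variables, we know of no earlier upper bound matching~\eqref{eq:lower}.

\subsection{Contribution}

We show that~\eqref{eq:lower} is the only obstruction, up to a constant. If $f$ has at most $s$ monomials, is positive on the open orthant and has finite condition numbers, then it admits a certificate~\eqref{eq:cert} such that
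\begin{equation}\label{eq:main}
\kappa_i(f)\ \le\ \deg_ip\ \le\ C(s)\,\kappa_i(f)\qquad\text{for all } i
\end{equation}
(Theorem~\ref{th:poly}). The constant does not depend on the coefficients, the exponents or the number of variables. Thus~\eqref{eq:main} gives the order of the optimal degree for each individual polynomial.

The starting point is the representation of functions by maxplus linear combinations, which is used in~\cite{AGMW} for semiconvex functions. We apply it to $\log f$, and the representation itself then produces the certificate. The steps and their consequences are the following.

\begin{itemize}
\item \textbf{Maxplus templates without semiconvexity.} Every Lipschitz function on $\R^n$ which is definable in an o-minimal structure is a difference of two Lipschitz convex functions. The constants are uniform in definable families (Theorem~\ref{th:dc}). We are not aware of an earlier proof in arbitrary dimension, even for semialgebraic functions.

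\item \textbf{From templates to multipliers.} For an exponential polynomial, such a decomposition of $\log f$ yields an exact multiplier (Proposition~\ref{pr:quant}). Hence a positive exponential polynomial is a quotient of Laplace transforms of weights if and only if its logarithm is Lipschitz (Theorem~\ref{th:exp}).

\item \textbf{A Nullstellensatz for coamoebas.} Fix the number of variables and the degree of the generators of an ideal. If its coamoeba is nonempty and at distance $\eta>0$ from the origin, then the least degree of an element of $\cP$ in the ideal is of order exactly $1/\eta$ (Theorem~\ref{th:ideal}).

\item \textbf{Faster linear programming certificates.} In fixed dimension and degree, a relative margin $\eps$ on a simplex or a box can be certified in degree $O(\eps^{-1/2})$, and this order is sharp. The upper bound extends to a fixed number of polynomial constraints and, with logarithmic factors, to polynomial models of analytic functions (Sect.~\ref{sec:rates}).
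\end{itemize}

The constants come from o-minimality, and we do not make them explicit.

Sect.~\ref{sec:tools} collects the known results that we use. Templates are constructed in Sect.~\ref{sec:templates} and converted into multipliers in Sect.~\ref{sec:mult}. Sect.~\ref{sec:rates} derives the convergence rates. The longer proofs are in Appendix~\ref{app}.

\section{Tame Sets, Exponential Sums and Log-concave Densities}\label{sec:tools}

\subsection{Tame Sets}

Fix an o-minimal expansion of the real field~\cite{vdD,vdDM}. A set or function is \emph{tame} if it is definable in this structure, with real parameters. A family $(g_a)_{a\in A}$ of functions on $\R^n$ is tame if the map $(a,x)\mapsto g_a(x)$ is. Our applications use the structure $\R_{\mathrm{an},\exp}$, which is o-minimal~\cite{Wil,vdDM2}. It contains the semialgebraic functions, $\exp$, $\log$, and the restrictions to a compact box of functions analytic near it.

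We use cylindrical cell decompositions of class $C^2$~\cite{vdDM}. The parameters are always taken as the first coordinates, so that each fiber inherits a cell decomposition. We also need the following theorem.

\begin{theorem}[Kurdyka~\cite{Kur}; Kurdyka and Parusi\'nski~{\cite[Sect.~1]{KP}}]\label{th:KP}
There is a constant $K_n$ with the following property. Every tame subset of $\R^k\times\R^n$ has a finite partition into tame sets whose fibers in $\R^n$ are open or nowhere dense, and such that any two points $x,x'$ of a fiber are joined within it by an arc of length at most $K_n|x-x'|$.
\end{theorem}

In particular, a locally $L$-Lipschitz function on such a fiber is $K_nL$-Lipschitz.

\subsection{Two Uniform Estimates}

The first estimate passes from a real interval to the imaginary axis. Its constant does not depend on the exponents.

\begin{lemma}\label{le:exp}
There is an absolute constant $C$ with the following property. If $h$ is a univariate exponential polynomial of order at most $s$ and $|h|\le1$ on $[-1,1]$, then
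\[
|h'(0)|\le Cs,\qquad |h''(0)|\le Cs^2,\qquad |h(it)-h(0)|\le Cs|t|+(Cs|t|)^s\quad(t\in\R).
\]
\end{lemma}

A probability density on $\R^n$ is \emph{isotropic} if it has mean zero and identity covariance. Log-concave densities are taken upper semicontinuous. Their marginals and convolutions are log-concave~\cite[Sect.~5]{LV}.

\begin{lemma}\label{le:lc}
There are constants $a,c\in(0,1)$, depending only on $n$, such that every isotropic log-concave density $\varrho$ on $\R^n$ satisfies
\[
\varrho(0)\ge a,\qquad \varrho(w)\le a^{-1}e^{-a|w|},\qquad
\Bigl|\int e^{i\theta\cdot w}\varrho(w)\,dw\Bigr|\le(1+c|\theta|^2)^{-1/2}.
\]
\end{lemma}

Both lemmas are derived from published inequalities in Appendix~\ref{app:prelim}.

\section{Maxplus Templates for Tame Functions}\label{sec:templates}

\subsection{Differences of Maxplus Combinations}

A convex $L$-Lipschitz function $u$ on $\R^n$ is a maxplus combination of linear forms:
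\[
u(x)=\sup_{|w|\le L}\bigl(w\cdot x-u^*(w)\bigr),
\]
where $u^*$ is the Legendre--Fenchel transform. Under Maslov's correspondence between sums and maxima~\cite{Lit}, this is the analogue of an element of $\cP$, and $L$ plays the role of the degree. The analogue of a quotient is a difference.

\begin{definition}
Let $\cD_n(L)$ be the set of functions $u-v$, where $u,v:\R^n\to\R$ are convex and $L$-Lipschitz. We call $(u,v)$ a \emph{template of slope $L$} for $u-v$.
\end{definition}

The calculus of differences of convex functions is classical~\cite{Har}. The set $\cD_n(L)$ is convex and symmetric, and $\cD_n(L)+\cD_n(L')\subset\cD_n(L+L')$. It is stable under taking positive parts, since $(u-v)_+=\max(u,v)-v$. By the Arzel\`a--Ascoli theorem, a sequence in $\cD_n(L)$ which is bounded at one point has a subsequence converging pointwise to an element of $\cD_n(L)$.

Templates can also be glued. The next statement is a form of the mixing lemma of Vesel\'y and Zaj\'i\v cek~\cite{VZ}.

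\begin{lemma}\label{le:mix}
Let $g$ be continuous on an open convex set $K\subset\R^n$. Suppose that $G_1,\dots,G_N\in\cD_n(L)$ and that $g(x)\in\{G_1(x),\dots,G_N(x)\}$ for all $x\in K$. Then $g+v$ is convex on $K$ for some convex $C(N)L$-Lipschitz function $v$ on $\R^n$.
\end{lemma}

\begin{proof}
By adding up the subtracted terms, write $G_i=u_i-v_0$, where $u_1,\dots,u_N,v_0$ are convex and $NL$-Lipschitz. For each nonempty set $J$ of indices, the function
\[
\psi_J:=\sum_{j\in J}u_j-\min_{j\in J}u_j=\max_{i\in J}\sum_{j\in J\setminus\{i\}}u_j
\]
is convex. Put $v:=v_0+\sum_J\psi_J$. Given $x_0\in K$, let $J:=\{i:G_i(x_0)=g(x_0)\}$. By continuity, $g\ge\min_{i\in J}G_i$ near $x_0$. So near $x_0$,
\[
g+v\ \ge\ \sum_{j\in J}u_j+\sum_{J'\ne J}\psi_{J'},
\]
with equality at $x_0$. Thus $g+v$ is touched from below by a convex function near every point. A continuous function which is not convex is, on some segment, touched from above at an interior point by a strictly concave parabola. The two properties are incompatible, so $g+v$ is convex.
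\end{proof}

\subsection{Existence of Templates}

\begin{theorem}\label{th:dc}
For every tame family $(g_a)_{a\in A}$ of functions $\R^n\to\R$, there is a constant $C$ such that $g_a\in\cD_n(CL)$ whenever $g_a$ is $L$-Lipschitz.
\end{theorem}

The proof is given in Appendix~\ref{app:dc}. It cuts the space into bands on which, in suitable coordinates $(x',x_n)$, the level sets of $\partial_ng$ are Lipschitz graphs $x_n=\theta_t(x')$. On a band, $g$ is recovered from an integral of the functions $(x_n-\theta_t(x'))_+$. These have templates by induction on the dimension.

\begin{remark}
Consider an objective function built as in~\cite{AGMW} from semialgebraic and elementary functions, with bounded arguments for the trigonometric ones. It is tame. If it is Lipschitz on a box, it has a tame Lipschitz extension to $\R^n$, given by~\eqref{eq:mcshane}. It therefore has a template, whether or not it is semiconvex.
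\end{remark}

\begin{example}\label{ex:slope}
For the polynomial of Example~\ref{ex:run}, the function $g(x):=\log f_k(e^x)$ satisfies
\[
g'(x)=1+\frac{\sinh x}{\cosh x-\cos(\pi/k)} .
\]
This derivative ranges between $1-1/\sin(\pi/k)$ and $1+1/\sin(\pi/k)$. Both $\kappa_1(f_k)$ and the total variation of $g'$ are of order $k$, so $g$ has a template of slope $O(k)$. In contrast, $g''$ takes values of both signs of order $k^2$. A representation by parabolas of a fixed curvature would need curvature of order $k^2$.
\end{example}

\section{From Templates to Multipliers}\label{sec:mult}

\subsection{Construction of the Multiplier}

Let $(u,v)$ be a template of slope $L>0$. Replacing a supremum by an integral suggests the following definitions:
\begin{equation}\label{eq:construct}
\varphi(x):=u(x)+v(x)+L|x|,\qquad \rho:=e^{-\varphi^*},\qquad \nu:=\underbrace{\rho*\dots*\rho}_{M\text{ factors}} .
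\end{equation}
The function $\varphi^*$ is bounded below. Its domain has nonempty interior and lies in the ball of radius $3L$. So $\rho$ is bounded and log-concave, and for $M\ge2$ the function $\nu$ is a weight supported in the ball of radius $3ML$. Here and below, balls are centered at the origin.

\begin{proposition}\label{pr:quant}
There is a constant $C_n$ with the following property. Let $f$ be an exponential polynomial of order at most $s$ which is positive on $\R^n$, and suppose that
\[
|\log f-(u-v)|\le1\quad\text{on }\R^n .
\]
If $M\ge C_ns^3$, then $\hat\nu f$ is the Laplace transform of a weight.
\end{proposition}

The proof is given in Appendix~\ref{app:quant}. It is a saddle point argument, like those used for large powers of univariate polynomials in~\cite{DeA,BeE}. The estimates are uniform because all exponential tilts of $\rho$ are log-concave. This way of using the Laplace transform comes from convex geometry~\cite{Kla,BuE}.

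\subsection{Exponential Polynomials}

For $f$ as in~\eqref{eq:exppoly}, put
\[
b(f):=\max_j|\beta_j|,\qquad \tau(f):=\inf\{|\im z|:z\in\CC^n,\ f(z)=0\}\in[0,\infty].
\]

\begin{theorem}\label{th:exp}
Let $f$ be a nonconstant exponential polynomial of order at most $s$ on $\R^n$, with $f(0)>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $f=\hat\mu/\hat\nu$ for some weights $\mu,\nu$;
\item[(ii)] $f>0$ on $\R^n$, and $\kappa:=\sup_{\R^n}|\nabla\log f|$ is finite;
\item[(iii)] $\tau(f)>0$.
\end{enumerate}
In this case, let $R$ be the infimum of the radii of balls supporting such a pair $\mu,\nu$. Then, with $C=C(n,s)$,
\[
\frac\kappa2\le R\le C\kappa,\qquad \frac{\pi}{2\tau(f)}\le R\le C\Bigl(b(f)+\frac1{\tau(f)}\Bigr).
\]
\end{theorem}

\begin{proof}
Assume (i), with supports in the ball of radius $r$. The gradients of $\log\hat\mu$ and $\log\hat\nu$ are averages of points of this ball, so $\kappa\le2r$. Moreover, $\re\hat\mu(z)>0$ when $r|\im z|<\pi/2$. This gives (ii), (iii) and both lower bounds.

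Assume (ii). The logarithms of the positive exponential polynomials of order at most $s$ form a tame family, with the coefficients and exponents as parameters. By Theorem~\ref{th:dc}, $\log f$ has a template of slope $C\kappa$. Proposition~\ref{pr:quant} gives (i), with $\nu$ supported in a ball of radius $C'\kappa$. The function $\log\hat\mu=\log\hat\nu+\log f$ is $(C'+1)\kappa$-Lipschitz. Since $\mu\ge0$, it follows that $\mu$ is supported in the ball of radius $(C'+1)\kappa$.

Assume (iii). Then $f>0$ on $\R^n$. Let $\lambda:=b(f)+1/\tau(f)$, which is positive since $f$ is nonconstant. For $\xi\in\R^n$ and a real unit vector $e$, consider $h(t):=f(\xi+te/\lambda)$. It solves a monic linear differential equation of order $s$, with constant coefficients and characteristic roots in $[-1,1]$. It has no zero in the open unit disc. The solutions of all such equations with initial data of norm one form a compact family of nonzero entire functions. By Hurwitz's theorem, those without zeros in the disc form a closed subfamily. On this subfamily, $h'(0)/h(0)$ is continuous, hence bounded. Thus $\kappa\le C(s)\lambda$, which gives (ii) and the last bound.
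\end{proof}

In particular, the function of Example~\ref{ex:irr} has a certificate by weights.

\subsection{Polynomials}

For integer exponents, a finite multiplier is obtained by sampling.

\begin{lemma}\label{le:sample}
Let $E\subset\R^n$ be a subspace, and let $F=\sum_jc_jy^{\gamma_j}$ with $\gamma_j\in E\cap\Z^n$. Let $\nu$ be a weight on $E$, supported in $\prod_i[-R_i,R_i]$, such that $\sum_jc_j\nu(\cdot-\gamma_j)\ge0$. Then $qF$ has nonnegative coefficients for some $q\in\cP$ with $\deg_iq\le2R_i$ for all $i$.
\end{lemma}

\begin{proof}
Choose $w_0$ with $\nu(w_0)>0$, and let $q:=\sum_{\gamma\in E\cap\Z^n}\nu(w_0+\gamma)\,y^\gamma$. The coefficient of $y^\gamma$ in $qF$ is $\sum_jc_j\nu(w_0+\gamma-\gamma_j)\ge0$. Multiply $q$ by the Laurent monomial which brings its least exponent in each variable to zero.
\end{proof}

\begin{theorem}\label{th:poly}
Let $f\in\R[y_1,\dots,y_n]$ have at most $s$ monomials. Then $f$ admits a certificate~\eqref{eq:cert} if and only if $f>0$ on $\R^n_{>0}$ and all the $\kappa_i(f)$ are finite. Every certificate satisfies $\deg_ip\ge\kappa_i(f)$ for all $i$. If a certificate exists, there is one with
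\[
\deg_iq\le\deg_ip\le C(s)\,\kappa_i(f)\qquad\text{for all }i .
\]
\end{theorem}

\begin{proof}
Necessity and the lower bound follow from~\eqref{eq:lower}. Conversely, let $f=\sum_jc_jy^{\beta_j}$ be positive, with finite $\kappa_i:=\kappa_i(f)$. Letting $y_i\to\infty$, with generic positive values of the other variables, shows that $\deg_if\le\kappa_i$.

Let $E$ be the span of the vectors $\gamma_j:=\beta_j-\beta_1$, and let $r:=\dim E<s$. If $r=0$, take $q=1$. Otherwise, consider $B:=E\cap\prod_i[-\kappa_i,\kappa_i]$. It contains all the $\gamma_j$, so it is a symmetric convex body in $E$. By John's theorem, $E$ has a Euclidean structure whose unit ball $B_0$ satisfies $B_0\subset B\subset\sqrt r\,B_0$.

The sum $F(x):=\sum_jc_je^{\gamma_j\cdot x}$ is a function on the dual space $\R^n/E^\perp$ of $E$. The gradient of $\log F$ lies in $E$, and its $i$-th coordinate has modulus at most $\kappa_i+\deg_if\le2\kappa_i$. So it lies in $2\sqrt r\,B_0$. Apply Theorem~\ref{th:exp} in dimension $r$. We get a weight $\nu$ on $E$, supported in $C(s)B_0\subset C(s)B$, for which~\eqref{eq:conv} reads $\sum_jc_j\nu(\cdot-\gamma_j)\ge0$. Lemma~\ref{le:sample} gives $q\in\cP$ with $p:=qf\in\cP$ and $\deg_ip\le(2C(s)+1)\kappa_i$.
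\end{proof}

The univariate bound in terms of the arguments of the roots now extends to several variables. Only one variable at a time needs to be complex.

\begin{corollary}\label{co:sector}
Let $f$ have at most $s$ monomials and be positive on $\R^n_{>0}$, and let $0<\eta\le\pi/2$. Suppose that $f(y)\ne0$ whenever one coordinate of $y$ is a nonzero complex number with argument in $(-\eta,\eta)$ and the others are positive. Then $f$ has a certificate with $\deg_ip\le C(s)\deg_if/\eta$ for all $i$.
\end{corollary}

\begin{proof}
Fix positive values of all variables but $y_i$. Then $y_i\partial_if/f=\sum_\zeta y_i/(y_i-\zeta)$, where $\zeta$ runs over the roots. Each root satisfies $|y_i-\zeta|\ge y_i\sin\eta$. Hence $\kappa_i(f)\le\deg_if/\sin\eta$.
\end{proof}

\begin{remark}\label{re:s}
The constant in Theorem~\ref{th:poly} must grow at least linearly with $s$. Take $f=\prod_{j=1}^kf_k(y/T^j)$, with $T$ large. It has at most $2k+1$ monomials. By Example~\ref{ex:slope}, $\kappa_1(f)=O(k)$, while the total variation of $yf'/f$ is at least of order $k^2$. For any certificate, this variation is at most $\deg p+\deg q$, because $yp'/p$ and $yq'/q$ are monotone.
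\end{remark}

\subsection{Ideals and Coamoebas}

Lifting variables and slack variables lead from one polynomial to a system. For an ideal $I\subset\CC[y_1,\dots,y_n]$, let $V$ be its zero set in $(\CC\setminus\{0\})^n$. Define
\[
\eta(I):=\inf_{z\in V}\ \max_i|\arg z_i|\in[0,\pi],
\]
with $\eta(I):=\pi$ if $V$ is empty. The next lemma reduces the system to one well-conditioned equation. It is proved in Appendix~\ref{app:chow}.

\begin{lemma}\label{le:chow}
Let $I$ be generated in degree at most $d$, with $\eta(I)>0$. Then $I$ contains a real polynomial $P$ of degree at most $C(n,d)$, positive on $\R^n_{>0}$, such that $\kappa_i(P)\le C(n,d)/\eta(I)$ for all $i$.
\end{lemma}

\begin{theorem}\label{th:ideal}
Let $I\subset\CC[y_1,\dots,y_n]$ be generated in degree at most $d$. Then $I$ meets $\cP$ if and only if $\eta(I)>0$. In this case, the least total degree $D$ of an element of $I\cap\cP$ satisfies
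\[
D\le\frac{C(n,d)}{\eta(I)},\qquad\text{and}\qquad D\ge\frac{\pi}{2\,\eta(I)}\quad\text{if }V\ne\emptyset .
\]
\end{theorem}

\begin{proof}
If $p\in\cP$ has degree $D$, then $\re p(z)>0$ at every $z\in(\CC\setminus\{0\})^n$ with $D\max_i|\arg z_i|<\pi/2$. This gives necessity and the lower bound. For the converse, apply Theorem~\ref{th:poly} to the polynomial of Lemma~\ref{le:chow}.
\end{proof}

One can rotate the coordinates in this statement. If a point $\theta$ is at distance $\eta>0$ from the coamoeba of $V$, then $I$ contains a nonzero polynomial of degree at most $C(n,d)/\eta$ all of whose terms are positive at $(e^{i\theta_1},\dots,e^{i\theta_n})$.

\section{Convergence of Linear Programming Certificates}\label{sec:rates}

We now express the degree in terms of the margin. If $g\ge0$ on $\R$ and $|g''|\le K$, then Taylor's formula gives the classical inequality $g'^2\le2Kg$. Consequently,
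\begin{equation}\label{eq:glaeser}
\bigl|(\log(g+\eps))'\bigr|\le\sqrt{K/\eps}\qquad(\eps>0).
\end{equation}

\subsection{Simplices and Boxes}

\begin{corollary}\label{co:polya}
Let $f$ be a form of degree $d$ in $n$ variables, with $0<\eps\le f\le1$ on the standard simplex. Then $qf\in\cP$ for some form $q\in\cP$ of degree at most $C(n,d)\,\eps^{-1/2}$. The exponent $1/2$ is optimal, already for $n=d=2$.
\end{corollary}

\begin{proof}
The function $g(x):=f(e^x)/(\sum_ie^{x_i})^d-\eps$ is nonnegative on $\R^n$, and its second derivatives are bounded in terms of $n$ and $d$. By~\eqref{eq:glaeser}, $\kappa_i(f)\le d+C\eps^{-1/2}$. Apply Theorem~\ref{th:poly}, and keep one nonzero homogeneous component of $q$. For optimality, homogenize $f_k$. Its margin is of order $k^{-2}$, and its condition numbers are of order $k$ by Example~\ref{ex:slope}.
\end{proof}

On the box $[0,1]^n$, let $\cB_k$ be the set of nonzero nonnegative combinations of the Bernstein polynomials $\prod_it_i^{\alpha_i}(1-t_i)^{k-\alpha_i}$. For $f$ of degree at most $d$ in each variable, define
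\[
\lambda_k:=\sup\{\lambda:\ q\,(f-\lambda)\in\cB_{k+d}\text{ for some }q\in\cB_k\}.
\]
For a given $\lambda$, the condition is a linear feasibility problem. The choice $q=1$ gives the usual Bernstein bound, whose worst-case error is of order $1/k$.

\begin{corollary}\label{co:box}
Let $f^*$ and $f^{\max}$ be the minimum and maximum of $f$ on $[0,1]^n$. For all $k\ge1$,
\[
0\le f^*-\lambda_k\le C(n,d)\,\frac{f^{\max}-f^*}{k^2}.
\]
If $f^*$ is attained at an interior point where the Hessian is nonzero, then $f^*-\lambda_k\ge c_f/k^2$ for some $c_f>0$.
\end{corollary}

\begin{proof}
Clearly $\lambda_k\le f^*$. The constant case is trivial, so assume that $f^*=0$ and $f^{\max}=1$. Put $t_i=y_i/(1+y_i)$. Multiplication by $\prod_i(1+y_i)^k$ identifies $\cB_k$ with the elements of $\cP$ of degree at most $k$ in each variable. So $\lambda=-\eps$ is feasible exactly when the polynomial
\[
F_\eps(y):=(f(t)+\eps)\prod_i(1+y_i)^d
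\]
has a multiplier of this kind. In the coordinates $x_i=\log y_i$, we have $\partial_{x_i}=t_i(1-t_i)\partial_{t_i}$. Hence~\eqref{eq:glaeser} gives $\kappa_i(F_\eps)\le d+C\eps^{-1/2}$. Theorem~\ref{th:poly} yields the upper bound for $k\ge k_0(n,d)$. For smaller $k$, take $q=1$.

For the lower bound, a feasible value $-\eps$ must have $\eps>0$, since $F_\eps$ is then positive on the orthant. Choose $i$ with $\partial_i^2f>0$ at the minimizer. Evaluation at distance $\sqrt\eps$ from it, in direction $i$, gives $\kappa_i(F_\eps)\ge c\,\eps^{-1/2}$ for small $\eps$. By~\eqref{eq:lower}, $\kappa_i(F_\eps)\le k+d$.
\end{proof}

\subsection{Constraints and Transcendental Functions}

After lifting, the problems considered in~\cite{AGMW} amount to showing that a system of polynomial inequalities has no solution in a box.

\begin{corollary}\label{co:system}
Let $g_1,\dots,g_m$ be real polynomials of degree at most $d$. Suppose that $|g_j|\le1$ for all $j$ and that $\min_jg_j\le-\eps<0$ at every point of $[0,1]^n$. Then there is a nonzero polynomial $p$ with nonnegative coefficients, of degree at most $C(n,m,d)\,\eps^{-1/2}$, such that
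\[
p\bigl(t_1,\dots,t_n,\,1-t_1,\dots,1-t_n,\,g_1(t)+\eps/2,\dots,g_m(t)+\eps/2\bigr)\equiv0 .
\]
\end{corollary}

This identity refutes the system $g_1\ge0,\dots,g_m\ge0$ on the box. Indeed, all the arguments of $p$ would be positive at interior points close to a solution.

\begin{proof}
In the variables $(t,t',t'')$, let $I$ be generated by the polynomials $t_i+t_i'-1$ and $t_j''-g_j(t)-\eps/2$. Consider a zero whose coordinates are nonzero, with arguments at most $\eta\le\pi/4$ in modulus. Then $\re t\in(0,1)^n$ and $|\im t_i|\le\tan\eta$. Since $g_j$ is real, Taylor's formula gives
\[
0<\re g_j(t)+\eps/2\le g_j(\re t)+C\eta^2+\eps/2\qquad\text{for all }j .
\]
Thus $C\eta^2>\eps/2$. So $\eta(I)\ge c\sqrt\eps$, and Theorem~\ref{th:ideal} applies.
\end{proof}

A transcendental function is usually replaced by a polynomial model whose degree grows with the accuracy. A template of the function itself then serves for all its models.

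\begin{corollary}\label{co:analytic}
Let $f$ be real analytic near $[0,1]^n$ and nonnegative on this box. There is a constant $C_f$ with the following property. Let $0<\eps\le1/2$, and let $P$ have degree at most $d$ in each variable, with $f+\eps/2\le P\le f+\eps$ on the box. Then $qP\in\cB_{k+d}$ for some $q\in\cB_k$, where
\[
k\le C_f\,(d+1)^{3n}\,(d+\eps^{-1/2}).
\]
\end{corollary}

Chebyshev approximation provides such a $P$ with $d=O(\log(1/\eps))$. The degree of the certificate is then $O(\eps^{-1/2}\log^{3n}(1/\eps))$.

\begin{proof}
Use the coordinates $y$ and $x$ from the proof of Corollary~\ref{co:box}. The functions $x\mapsto\log(f(t)+\eps)$ form a tame family. By~\eqref{eq:glaeser} and Theorem~\ref{th:dc}, they have templates of slope $C_f\eps^{-1/2}$. The polynomial $F(y):=P(t)\prod_i(1+y_i)^d$ has at most $(d+1)^n$ monomials. The function $\log F(e^x)$ is within $\log2$ of
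\[
\log(f(t)+\eps)+d\sum_i\log(1+e^{x_i}),
\]
which has a template of slope $C_f\eps^{-1/2}+d\sqrt n$. Apply Proposition~\ref{pr:quant} and Lemma~\ref{le:sample}.
\end{proof}

\section{Conclusion}

For a polynomial with a bounded number of monomials, the least degree of a certificate without subtraction has the order of the relative condition number. The reason is that the maxplus version of the problem is solvable for every tame Lipschitz function, and that a maxplus solution yields an exact one at a bounded cost.

Two questions remain open. We do not know how fast the best constant $C(s)$ in Theorem~\ref{th:poly} grows. It is at least linear by Remark~\ref{re:s}. In fixed dimension, Proposition~\ref{pr:quant} loses only a cubic factor, so an explicit bound depends on an effective form of Theorem~\ref{th:dc}. Also, for irrational exponents, Theorem~\ref{th:exp} produces weights rather than finite objects. It would be useful to know when splines suffice.

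\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{le:exp}]
Let $h$ be a real linear combination of at most $s$ real exponentials. Borwein and Erd\'elyi~\cite{BoE} proved that
\[
|h'(t)|\le\frac{2s}{r}\max_{[t-r,\,t+r]}|h| .
\]
Tur\'an's lemma, in the form of~\cite{Naz}, gives an absolute constant $A\ge1$ such that
\[
\max_{|t|\le T}|h(it)|\le(AT/r)^{s-1}\max_{|t|\le r}|h(it)|\qquad(T\ge r>0).
\]
An exponential polynomial of order at most $s$ is a limit of such sums, locally uniformly on $\CC$. So both inequalities hold for it, and for its derivatives.

Applying the first one on $k$ nested intervals gives $|h^{(k)}(0)|\le(2sk)^k\le(2es)^kk!$. For $|t|\le r:=1/(12s)$, the Taylor series then gives $|h(it)-h(0)|\le12s|t|$, and hence $|h(it)|\le2$. For $|t|\ge r$, the second inequality gives
\[
|h(it)-h(0)|\le1+2(12As|t|)^{s-1}\le(36As|t|)^s.\qedhere
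\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lc}]
The first two bounds are standard; see~\cite[Sect.~5]{LV} and~\cite{KS}, respectively. Let $\chi(\theta)$ denote the integral in the third, with $\theta\ne0$. The marginal $X$ of $\varrho$ in the direction of $\theta$ is isotropic and log-concave. Its density is therefore unimodal and at most $1$~\cite[Sect.~5]{LV}. Integration by parts gives $|\chi(\theta)|\le2/|\theta|$, which suffices for $|\theta|\ge4$.

Let $|\theta|\le4$, and let $Z$ be the difference of two independent copies of $X$. Its density is at most $1$, and $|Z|\le2$ with probability at least $1/2$. At most three points of $(2\pi/|\theta|)\Z$ lie within $1/24$ of $[-2,2]$. So, with probability at least $1/4$, the distance from $Z$ to this lattice is at least $1/24$. Hence
\[
|\chi(\theta)|^2=\mathbb E\cos(|\theta|Z)\le1-c|\theta|^2\le(1+c|\theta|^2)^{-1}.\qedhere
\]
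\end{proof}

\subsection{Proof of Theorem~\ref{th:dc}}\label{app:dc}

The functions $g_a/L$ which are $1$-Lipschitz form a tame family indexed by $(a,L)$. So we may assume that every $g=g_a$ is $1$-Lipschitz. We use induction on $n$, the case $n=0$ being trivial. Constants $C$ depend only on the family.

Add a parameter $R>0$, and let $K:=(-R,R)^n$. We shall find at most $C$ functions in $\cD_n(C)$ such that $g$ agrees with one of them at each point of a dense subset of $K$. By continuity, the same then holds at every point of $K$. Lemma~\ref{le:mix} gives a convex $C$-Lipschitz function $v_R$ such that $g+v_R$ is convex on $K$. Normalize $v_R(0)=0$, and let $v$ be a pointwise limit of $v_R$ along a sequence $R\to\infty$. Then $(g+v,v)$ is the required template.

All decompositions below are made with the parameters included. The number of pieces is thus independent of the parameters, and the functions constructed form tame families. We describe the fibers. The choice of a direction transversal to a cell with nearly flat faces follows Kurdyka~\cite{Kur}. Here the direction must also be adapted to the Hessian of $g$.

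\paragraph{Step 1: cells with a good direction.}
There is $\delta=\delta(n)>0$ with the following property. For every symmetric matrix $H_0$ of operator norm one and all unit vectors $N_1,\dots,N_{2n}$, some unit vector $e$ satisfies
\begin{equation}\label{eq:dir}
|e^TH_0e|\ge2\delta,\qquad |e\cdot N_j|\ge2\delta\quad(1\le j\le2n).
\end{equation}
Indeed, a generic $e$ makes all these quantities nonzero, and the data range over a compact set.

The function $g$ is $C^2$ outside a closed nowhere dense tame set. Let $H$ be its Hessian. Split the rest of $K$ into finitely many tame sets, on each of which either $H=0$, or $H/\|H\|$ is within $\delta$ of a fixed matrix $H_0$ of norm one. Take a cylindrical cell decomposition compatible with these sets.

We refine it as follows, for $l=n,n-1,\dots,1$ in turn. Consider the functions of $x_1,\dots,x_{l-1}$ which bound the coordinate $x_l$. Refine the decomposition of their domain so that, over each open cell, the upward unit normal to each of their graphs stays within $\delta$ of a fixed unit vector. At levels $l$ and above, this only restricts the existing bounding functions, so the earlier steps remain valid.

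Let $U\subset K$ be an open cell. It is described by $2n$ bounding functions. The cylinders over their graphs are $C^1$ hypersurfaces $\Gamma_1,\dots,\Gamma_{2n}$ of $\R^n$, and the normal to $\Gamma_j$ is within $\delta$ of a fixed vector $N_j$. These hypersurfaces cover $\partial U$. To see this, take $x\in\partial U$ and the first $l$ for which $(x_1,\dots,x_l)$ is not in the projection of $U$. By continuity, $x_l$ equals one of its two bounds.

If $H=0$ on $U$, then $g$ is affine on $U$ and there is nothing to prove. Otherwise, choose $e$ as in~\eqref{eq:dir}; it does not depend on the parameters. Rotate the coordinates so that $e$ is the last axis, and write $x=(x',x_n)$. Replacing $g$ by $-g$ if necessary, we have
\begin{equation}\label{eq:hess}
\partial_n^2g\ge\delta\|H\|>0\quad\text{on }U .
\end{equation}
Moreover, the unit normals to the $\Gamma_j$ have last coordinate at least $\delta$ in modulus.

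\paragraph{Step 2: bands.}
Each line parallel to the last axis meets $U$ in a bounded number of open intervals. Their endpoints are tame functions of $x'$ and lie in $\partial U$. Decompose the base so that, on each piece, the number of intervals is constant, and each endpoint function is $C^1$ with its graph in a single $\Gamma_j$. Apply Theorem~\ref{th:KP} to the pieces, and discard the nowhere dense ones. A dense subset of $U$ is then covered by boundedly many bands
\[
W=\{(x',x_n):\ x'\in B,\ \theta_-(x')<x_n<\theta_+(x')\}\subset U .
\]
Here $B\subset\R^{n-1}$ is open and has the arc property of Theorem~\ref{th:KP}. The bound on the normals gives $|\nabla\theta_\pm|\le1/\delta$. It remains to show that $g$ agrees on $W$ with an element of $\cD_n(C)$.

\paragraph{Step 3: level sets of the slope.}
For $t\in[-1,1]$ and $x'\in B$, let $\theta_t(x')$ be the minimizer of $r\mapsto g(x',r)-tr$ on $[\theta_-(x'),\theta_+(x')]$. It is unique by~\eqref{eq:hess}. It is therefore continuous in $x'$, and it is nondecreasing in $t$.

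Where the minimizer is interior, $\partial_ng(x',\theta_t)=t$. The implicit function theorem and~\eqref{eq:hess} then give $|\nabla\theta_t|\le1/\delta$. Elsewhere, $\theta_t$ equals $\theta_-$ or $\theta_+$. By tameness, a segment in $B$ splits into finitely many points and intervals on each of which one of these three cases holds. So $\theta_t$ is locally $(1/\delta)$-Lipschitz.

It follows that $\theta_t$, $\theta_-$ and $g(\cdot,\theta_-(\cdot))$ are $C$-Lipschitz on $B$. Extend each such function $\theta$ to $\R^{n-1}$ by McShane's formula
\begin{equation}\label{eq:mcshane}
x'\mapsto\inf_{z\in B}\bigl(\theta(z)+C|x'-z|\bigr).
\end{equation}
The extensions form tame families of $C$-Lipschitz functions, with $t$ as one more parameter. By induction, they belong to $\cD_{n-1}(C)$.

On $W$, we have $\partial_ng(x)>t$ if and only if $x_n>\theta_t(x')$. Since $|\partial_ng|\le1$, this gives $\partial_ng(x)=-1+\int_{-1}^1\mathbf 1_{\{x_n>\theta_t(x')\}}\,dt$. Integrating in $x_n$, we obtain
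\begin{equation}\label{eq:cake}
g(x)=g(x',\theta_-(x'))-\bigl(x_n-\theta_-(x')\bigr)+\int_{-1}^1\bigl(x_n-\theta_t(x')\bigr)_+\,dt\qquad(x\in W).
\end{equation}
Replace the integral by its Riemann sums, and use the extensions. The right-hand side becomes a sequence in $\cD_n(C)$. This sequence converges to $g$ on $W$, because the integrand is monotone in $t$. A subsequence converges everywhere to an element of $\cD_n(C)$, which agrees with $g$ on $W$.\qed

\subsection{Proof of Proposition~\ref{pr:quant}}\label{app:quant}

Here $C$ denotes constants depending only on $n$, and $a,c$ are those of Lemma~\ref{le:lc}. Let $\mu$ be the real, compactly supported distribution~\eqref{eq:conv}. Put $\Phi:=\hat\rho$, so that $\hat\mu=f\Phi^M$. On $\R^n$, let
\[
\Psi:=\log f+M\log\Phi .
\]
We show that $\mu$ is a continuous function, positive on the range of $\nabla\Psi$ and zero outside the closure of this range.

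\paragraph{Step 1: normalization at a point.}
Fix $\xi\in\R^n$. The probability density $\rho_\xi(w):=\rho(w)e^{w\cdot\xi}/\Phi(\xi)$ is log-concave. Its mean is $m:=\nabla\log\Phi(\xi)$, and its covariance $\Sigma:=\nabla^2\log\Phi(\xi)$ is positive definite. Let $S:=\Sigma^{-1/2}$, and let $\varrho$ be the isotropic image of $\rho_\xi$ under $w\mapsto S(w-m)$. Its characteristic function is
\[
\chi(\theta)=e^{-im\cdot S\theta}\,\Phi(\xi+iS\theta)/\Phi(\xi).
\]
Since $\varphi^{**}=\varphi$, we have $e^{\varphi(x)}=\sup_w\rho(w)e^{w\cdot x}$. So, for real $z$ with $|z|\le a$, Lemma~\ref{le:lc} gives
\[
e^{\varphi(\xi+Sz)-\varphi(\xi)-m\cdot Sz}=\frac{\sup_w\varrho(w)e^{w\cdot z}}{\sup_w\varrho(w)}\le a^{-2}.
\]
Using this for $z$ and $-z$, we get
\begin{equation}\label{eq:second}
\varphi(\xi+Sz)+\varphi(\xi-Sz)-2\varphi(\xi)\le C\qquad(|z|\le a).
\end{equation}

\paragraph{Step 2: control of $f$.}
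The functions $\varphi-u$ and $\varphi-v$ are convex, so~\eqref{eq:second} also holds for $u$ and $v$. Let $b_u,b_v$ be subgradients of $u,v$ at $\xi$. Then
\[
0\le u(\xi+Sz)-u(\xi)-b_u\cdot Sz\le C\qquad(|z|\le a),
\]
and likewise for $v$. By the hypothesis on $\log f$, the function
\[
h_0(z):=e^{-(b_u-b_v)\cdot Sz}f(\xi+Sz)/f(\xi)
\]
is bounded by $C$ on the real ball of radius $a$, and $h_0(0)=1$. Its restriction to every real line is an exponential polynomial of order at most $s$. We apply Lemma~\ref{le:exp} on the lines through the origin. It gives $|\nabla h_0(0)|\le Cs$ and $\|\nabla^2h_0(0)\|\le Cs^2$. Hence
\begin{equation}\label{eq:convex}
S\,\nabla^2\Psi(\xi)\,S=MI+\nabla^2\log h_0(0)\succeq(M-Cs^2)I .
\end{equation}
Now put
\[
h(z):=h_0(z)\,e^{-\nabla h_0(0)\cdot z}=e^{-\nabla\log f(\xi)\cdot Sz}f(\xi+Sz)/f(\xi).
\]
For real $\theta$, we have $|h(i\theta)-1|\le|h_0(i\theta)-1|+|\nabla h_0(0)\cdot\theta|$. The last bound of Lemma~\ref{le:exp} therefore gives
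\begin{equation}\label{eq:h}
|h(i\theta)-1|\le Cs|\theta|+(Cs|\theta|)^s\qquad(\theta\in\R^n).
\end{equation}

\paragraph{Step 3: the saddle point.}
Let $M\ge4\max(n,s)$. For $1\le j\le M/4$, Bernoulli's inequality gives
\[
(1+c|\theta|^2)^{M/4}\ge\Bigl(1+\frac{cM}{4j}|\theta|^2\Bigr)^j\ge\Bigl(\frac{cM}{j}\Bigr)^{j/2}|\theta|^j .
\]
By Lemma~\ref{le:lc}, $|\chi|^M$ is at most the product of two factors $(1+c|\theta|^2)^{-M/4}$. We use one factor, with $j=1$ and $j=s$, to absorb the two terms of~\eqref{eq:h}. The other has integral at most $CM^{-n/2}$, by the first inequality with $j=n$. Thus
\begin{equation}\label{eq:error}
\int|h(i\theta)-1|\,|\chi(\theta)|^M\,d\theta\le C\Bigl[\Bigl(\frac{Cs^3}M\Bigr)^{1/2}+\Bigl(\frac{Cs^3}M\Bigr)^{s/2}\Bigr]M^{-n/2}.
\end{equation}
On the other hand, $\varrho^{*M}$ is log-concave, with mean zero and covariance $MI$. By Lemma~\ref{le:lc},
\begin{equation}\label{eq:mainterm}
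\int\chi(\theta)^M\,d\theta=(2\pi)^n\varrho^{*M}(0)\ge(2\pi)^na\,M^{-n/2}.
\end{equation}
Choose $C_n$ so large that, for $M\ge C_ns^3$, the bound in~\eqref{eq:error} is smaller than the bound in~\eqref{eq:mainterm}, and the right-hand side of~\eqref{eq:convex} is positive definite. This choice does not depend on $\xi$.

These estimates show that $\hat\mu$ is integrable on $\xi+i\R^n$. So $\mu$ is a continuous function, and Fourier inversion gives, for all $w$ and $\xi$,
\begin{equation}\label{eq:inv}
\mu(w)=\frac{\det S}{(2\pi)^n}\,e^{\Psi(\xi)-w\cdot\xi}\int h(i\theta)\,\chi(\theta)^M\,e^{i(\nabla\Psi(\xi)-w)\cdot S\theta}\,d\theta .
\end{equation}
At $w=\nabla\Psi(\xi)$, the last factor of the integrand equals $1$. Hence $\mu(\nabla\Psi(\xi))>0$, by~\eqref{eq:error} and~\eqref{eq:mainterm}.

\paragraph{Step 4: the remaining points.}
By~\eqref{eq:convex}, $\Psi$ has a positive definite Hessian everywhere. The range $\Omega$ of $\nabla\Psi$ is therefore the interior of the domain of $\Psi^*$, which is convex. By continuity, $\mu\ge0$ on $\overline\Omega$.

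Let $w\notin\overline\Omega$. There are a unit vector $\omega$ and $\delta>0$ such that $\omega\cdot\nabla\Psi\le\omega\cdot w-\delta$ everywhere. Take $\xi=t\omega$ in~\eqref{eq:inv}, and let $t\to\infty$. The integral remains bounded, and $\Psi(\xi)-w\cdot\xi\le\Psi(0)-\delta t$. Finally,
\[
\det S=\frac{\rho_\xi(m)}{\varrho(0)}\le\frac{e^{\varphi(\xi)}}{a\,\Phi(\xi)}=e^{o(t)} .
\]
Indeed, both $\varphi(t\omega)/t$ and $\log\Phi(t\omega)/t$ tend to the supremum of $w'\mapsto\omega\cdot w'$ over the domain of $\varphi^*$. It follows that $\mu(w)=0$. So $\mu$ is a weight.\qed

\subsection{Proof of Lemma~\ref{le:chow}}\label{app:chow}

We measure the distance to a variety by its Chow form, as in transcendence theory~\cite{Phi}. Let $\eta:=\eta(I)$. Constants depend only on $n$ and $d$, and $\asymp$ denotes equality up to such constants. On $\mathbb P^n(\CC)$, we use the metric $\dist$ given by the sine of the angle between lines.

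By B\'ezout's inequality, $V$ has boundedly many irreducible components, each of bounded degree. Let $Y\subset\mathbb P^n(\CC)$ be the closure of one of them. Its dimension $k$ is less than $n$, since $\eta>0$. Its Chow form $R(\ell_0,\dots,\ell_k)$ is a polynomial in $k+1$ linear forms on $\CC^{n+1}$. It is homogeneous of degree $\deg Y$ in each of them, and it vanishes exactly when they have a common zero on $Y$.

For $y\in(\CC\setminus\{0\})^n$, let $T_y:=\operatorname{diag}(1,y_1,\dots,y_n)$. The Chow form of $T_y^{-1}Y$ is
\[
R_y(\ell_0,\dots,\ell_k):=R(\ell_0T_y^{-1},\dots,\ell_kT_y^{-1}).
\]
Restrict it to linear forms vanishing at $\one:=(1,\dots,1)$. The coefficients $R_\alpha(y)$ of this restriction, in a fixed basis, are Laurent polynomials of bounded degree. They all vanish if and only if $y\in Y$. Put $P_Y:=\sum_\alpha R_\alpha\overline R_\alpha$, where the bar conjugates the coefficients. This is a real Laurent polynomial which vanishes on $Y$ and is positive on $\R^n_{>0}$.

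Fix $y\in\R^n_{>0}$. For $w\in\CC^{n+1}\setminus\{0\}$, define
\[
N(w):=\max\bigl\{|R_y(\ell_0,\dots,\ell_k)|:\ \|\ell_j\|\le1,\ \ell_j(w)=0\text{ for all }j\bigr\}.
\]
Let $y'\in\R^n_{>0}$ satisfy $|\log(y_i'/y_i)|\le c\eta$ for all $i$, and put $w:=T_y^{-1}T_{y'}\one$. The matrix $T_y^{-1}T_{y'}$ and its inverse are bounded. By equivalence of norms,
\[
P_Y(y)\asymp N(\one)^2,\qquad P_Y(y')\asymp N(w)^2 .
\]
Positive scalings preserve arguments, so $T_y^{-1}Y$ is at distance at least $c_1\eta$ from $\one$. If $c$ is small enough, it follows that
\begin{equation}\label{eq:dist}
\dist(w,z)\le2\dist(\one,z)\qquad(z\in T_y^{-1}Y).
\end{equation}

Fix all the arguments of $R_y$ but one. The resulting polynomial in $\ell$ is either zero or of the form $\gamma\prod_{i=1}^{\deg Y}\ell(z_i)$, where the $z_i$ are unit vectors representing points of $T_y^{-1}Y$. On the forms vanishing at $w$, the functional $\ell\mapsto\ell(z_i)$ has norm $\dist(w,z_i)$. The norm of a product of boundedly many linear functionals is comparable to the product of their norms. So the maximum modulus of our polynomial, over the unit forms vanishing at $w$, is $\asymp|\gamma|\prod_i\dist(w,z_i)$. The same holds with $\one$ in place of $w$.

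Start from a tuple attaining $N(w)$. By~\eqref{eq:dist}, we can replace its forms one at a time by unit forms vanishing at $\one$, losing a bounded factor at each step. Hence $N(w)\le CN(\one)$, that is, $P_Y(y')\le CP_Y(y)$. Apply Lemma~\ref{le:exp} to $t\mapsto P_Y(y_1,\dots,y_ie^{c\eta t},\dots,y_n)$. We obtain
\[
|y_i\,\partial_iP_Y(y)|\le\frac C\eta\,P_Y(y).
\]

Multiply the product of all the $P_Y$ by a bounded power of $y_1\cdots y_n$, so as to get a polynomial divisible by $y_1\cdots y_n$. This polynomial vanishes at every zero of $I$ in $\CC^n$. By the effective Nullstellensatz~\cite{Kol}, a power $P$ of it belongs to $I$, with an exponent bounded in terms of $n$ and $d$. Logarithmic derivatives add under products, and $\eta\le\pi$. Hence $\kappa_i(P)\le C/\eta$.\qed

\end{document}
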